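\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\begin{flushleft}
{\Large\bf Evolutionary stability beyond strict equilibria in indirect reciprocity with noisy public assessment}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

A social norm can support cooperation only if it resists invasion.
For noisy public assessment with two reputations, Glynatsi, Hilbe and Murase have characterized the norms that are strict Nash equilibria.
We characterize stability against mutants of small positive frequency, allowing stochastic action rules and any finite numbers of reputations and actions.
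We assume an infinite population, a fixed assessment rule with positive noise, and a linearly stable distribution of reputations.
Our criterion is exact for every such assessment rule.
When the cheapest action is unique, it reduces for almost every assessment rule to best-response inequalities and the negativity of an explicit quadratic form on a cone.
For two reputations we obtain closed-form conditions with no exceptional cases.
The stable norms then correspond one-to-one to the asymptotically stable states of the replicator dynamics on all deterministic action rules, and each such state contains at most two rules.
Stochastic action rules can be stable.
In the donation game with two reputations, a benefit above twice the cost, and a small assessment error rate, they sustain more cooperation than any strict equilibrium.

\section*{Author summary}

Social norms are usually tested by asking whether a single deviating individual is worse off.
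This test discards every norm that leaves people indifferent between two actions.
Yet a deviation that spreads changes the value of a good reputation, and this change can drive the deviation out again.
We calculate this feedback for societies in which everyone agrees on everyone's reputation.
When people are judged as either good or bad, the calculation identifies all stable behaviors and all stable mixtures of behaviors.
It reveals stable norms under which people with a bad reputation are refused help only occasionally.
These norms can waste much less cooperation on mistaken judgments than any norm that passes the usual test.

\section{Introduction}

Under indirect reciprocity, help is repaid by third parties who know the helper's reputation~\cite{NS}.
The outcome depends on the social norm, which combines a rule for acting with a rule for judging actions.
Since Ohtsuki and Iwasa found the leading eight~\cite{OI04}, a central problem has been to decide which norms are evolutionarily stable strategies (ESS).

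Murase and Hilbe treated stochastic assessment rules for cooperative norms with vanishing errors~\cite{MH}.
The closest work to ours is by Glynatsi, Hilbe and Murase~\cite{GHM}, who allow arbitrary error rates and cooperation levels.
They compute the long-term advantage $\Delta v$ of a good reputation.
Their Theorem~1 says that a norm is stable exactly when, in each context, the prescribed action is strictly better than the alternative once reputations are priced at $\Delta v$.
More recent studies examine deterministic binary norms in other social dilemmas~\cite{PGH} and in groups~\cite{Wei}.

The characterization in~\cite{GHM} has three restrictions.
First, stability is defined as strict Nash equilibrium.
Ties, and with them all stochastic action rules, are set aside on the grounds that they permit neutral drift.
In Maynard Smith's definition~\cite{MS}, however, a tie is decided by what happens when mutants have positive frequency.
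Second, the population is monomorphic.
Mixtures have been analyzed for selected action rules~\cite{BS,OI07}, and mutually invading pairs have been found numerically~\cite{MC}, but these studies do not classify the stable mixtures of all action rules.
Third, reputations are binary; ternary norms have been studied by enumeration~\cite{TSM,MKB}.
The last two restrictions are posed as open directions in~\cite{GHM}.

Here we address all three.
Our main tool is an exact identity for payoffs in an arbitrary mixed population.
It separates the direct loss from a deviation, which is what $\Delta v$ measures, from the feedback of deviations on the value of reputations.
The feedback decides the cases that the strict criterion leaves out.

Section~\ref{sec:model} sets up the model, with public assessment and positive noise throughout.
Section~\ref{sec:analysis} contains the main results.
First, we characterize the ESS at any linearly stable reputation distribution, for $n$ reputations and finitely many actions (Theorem~\ref{thm:general}).
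Second, for $n=2$ we give the conditions in closed form (Theorem~\ref{thm:binary}).
Third, again for $n=2$, we classify the asymptotically stable states of the replicator dynamics (Theorem~\ref{thm:replicator}).
Section~\ref{sec:special} applies these results to
(i) strict, second-order and equalizer norms,
(ii) the most cooperative binary norms under assessment errors, and
(iii) norms with many reputations, for which deciding stability is coNP-hard.

\section{Model}\label{sec:model}

We use the public assessment model of~\cite{OI04,GHM}, with larger sets of reputations and actions.
Members of an infinite population meet at random as donor and recipient.
The donor picks an action $A$ from a finite set, pays $c_A$, and gives the recipient $b_A$.
The donation game has the actions $C$ and $D$, with $(b_C,c_C)=(b,c)$, $(b_D,c_D)=(0,0)$ and $b>c>0$.
Costly punishment is an action with $b_A<0<c_A$.

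Each player carries one of $n\ge2$ public reputations.
A \emph{context} $(X,Y)$ lists the reputations of the donor and the recipient.
An \emph{action rule} $V$ chooses $A$ in this context with probability $V_{XYA}$.
The donor's new reputation is then drawn from a probability vector $R_{XYA}$.
The \emph{assessment rule} $R$ is shared by the population and does not mutate.
We assume that \emph{all entries of $R$ are positive}.
Thus $R$ is the effective rule, written $\widetilde R$ in~\cite{GHM}.
As in that paper, perception and implementation errors are covered by reading $A$ as the intended action and $b_A,c_A$ as expected values.

Distributions are row vectors, and $\cH\subset\mathbb R^n$ is the space of vectors whose entries sum to zero.
If recipients have reputation distribution $h$, the reputation of a $V$-player is a Markov chain.
Row $X$ of its transition matrix $P_V(h)$ is
\[
\sum_Y h_Y R^V_{XY},\qquad\text{where } R^V_{XY}=\sum_A V_{XYA}R_{XYA}.
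\]
This matrix is positive.
It therefore has a unique stationary distribution $g_V(h)$, which is smooth in $(V,h)$ and has entries bounded away from zero.

A population consists of finitely many rules $V^i$ with frequencies $x_i$ and reputation distributions $h^i$.
Reputations follow
\begin{equation}\label{eq:dyn}
\dot h^i=h^iP_{V^i}(h)-h^i,\qquad h=\sum_i x_ih^i .
\end{equation}
Payoffs are evaluated at a stationary state, where $h^i=g_{V^i}(h)$.
A player with rule $V$ and $g=g_V(h)$ earns
\begin{equation}\label{eq:payoff}
\pi(V)=\sum_Y g_Y\beta_Y-\sum_{X,Y,A}g_Xh_YV_{XYA}c_A,
\qquad
\beta_Y=\sum_{i,X,A}x_ih^i_XV^i_{XYA}b_A .
\end{equation}

If everyone uses the rule $S$, Eq.~\eqref{eq:dyn} becomes $\dot h=f(h)\equiv hP_S(h)-h$.
A \emph{resident state} is a pair $(S,h^*)$ in which $h^*$ is a linearly stable zero of $f$.
In particular, the Jacobian
\begin{equation}\label{eq:J}
J\eta=\sum_{X,Y}(\eta_Xh^*_Y+h^*_X\eta_Y)R^S_{XY}-\eta
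\end{equation}
is invertible on $\cH$.
For $n=2$ every rule $S$ has exactly one resident state (Section~\ref{sec:binary}).

When mutants are rare, we evaluate payoffs at the unique stationary state near $h^*$ (Section~\ref{sec:rep}).
A resident state is an \emph{ESS} if there is $\bar\eps>0$ such that
\begin{equation}\label{eq:ESSdef}
\pi(S)>\pi(S')\quad\text{for every action rule $S'\ne S$ present at a frequency }\eps\in(0,\bar\eps).
\end{equation}
This is Maynard Smith's definition with a uniform invasion barrier~\cite{MS,VC}.
We call the ESS \emph{nondegenerate} if, for some $\bar\eps>0$, the difference $\pi(S)-\pi(S')$ is at least a fixed positive multiple of $\eps|S'-S|^2$.

\section{Analysis}\label{sec:analysis}

We first describe a mixed population by a single deviation vector (Section~\ref{sec:rep}) and express payoffs through it (Section~\ref{sec:value}).
This leads to the general ESS conditions (Section~\ref{sec:ESS}).
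We then solve these conditions for two reputations (Section~\ref{sec:binary}) and relate them to evolutionary dynamics (Section~\ref{sec:poly}).
Throughout, $(S,h^*)$ is a resident state and $P=P_S(h^*)$.

\subsection{Reputation dynamics in mixed populations}\label{sec:rep}

The definition of $g_S$ gives
\begin{equation}\label{eq:hg}
\big(h-g_S(h)\big)\big(I-P_S(h)\big)=-f(h).
\end{equation}
Both $I-P$ and $J$ are invertible on $\cH$, so $h\mapsto h-g_S(h)$ has an invertible derivative at $h^*$.
Now add mutants $V^i$ with frequencies $\eps p_i$, where $\sum_ip_i=1$.
Stationarity reads
\[
h-g_S(h)=\eps\sum_ip_i\big(g_{V^i}(h)-g_S(h)\big).
\]
The right side and its derivative are $O(\eps)$, uniformly in the mutants.
By the contraction principle, a fixed small ball around $h^*$ contains exactly one solution for all small $\eps$, and $h=h^*+O(\eps)$ uniformly.
We take the ball so small that $f$ is injective on it.

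In a stationary population, any group of types can be \emph{pooled}.
If their relative frequencies are $p_i$, define $h'$ and $V$ by
\[
h'=\sum_ip_ih^i,\qquad h'_XV_{XYA}=\sum_ip_ih^i_XV^i_{XYA}.
\]
Then $h'P_V(h)=\sum_ip_ih^iP_{V^i}(h)=h'$.
Replacing the group by $V$ thus preserves stationarity, $h$ and $\beta$.
By Eq.~\eqref{eq:payoff}, $V$ earns the group's average payoff.
This is the state--action frequency construction for Markov decision processes~\cite{Put}.
It shows that an ESS also resists simultaneous invasions: rare mutants of any composition earn less on average than the residents, unless their pooled rule is $S$ itself.

Pooling the whole population gives its \emph{mean rule} $U$.
We define the \emph{deviation} of the population from $S$ by
\[
m_{XYA}=h_Xh_Y(U_{XYA}-S_{XYA}).
\]
It lies in the cone
\[
\cM=\Big\{m:\ \sum_Am_{XYA}=0\text{ for all }X,Y,\quad m_{XYA}\ge0\text{ whenever }S_{XYA}=0\Big\}.
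\]
A deviation creates an extra flow of reputations and an extra flow of benefits to $Y$-recipients,
\[
z(m)=\sum_{X,Y,A}m_{XYA}R_{XYA}\in\cH,\qquad a_Y(m)=\sum_{X,A}m_{XYA}b_A .
\]
The stationarity condition $hP_U(h)=h$ is equivalent to
\begin{equation}\label{eq:hm}
f(h)=-z(m).
\end{equation}
For small $m$ this equation has a unique solution $h=h(m)$ near $h^*$, which is smooth in $m$.

\subsection{Long-term value of a reputation}\label{sec:value}

Let $\pi^*$ and $\beta^*$ be the quantities in Eq.~\eqref{eq:payoff} for the resident population.
Define the reputation values $v\in\mathbb R^n$ by
\begin{equation}\label{eq:poisson}
\pi^*+v_X=\beta^*_X+\sum_Yh^*_Yq_{XY},\qquad
q_{XY}\equiv\sum_AS_{XYA}\,(R_{XYA}\cdot v-c_A).
\end{equation}
This is the Poisson equation of the positive matrix $P$.
It determines $v$ up to an additive constant, which plays no role below.
The \emph{loss} from choosing $A$ in context $(X,Y)$ is
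\begin{equation}\label{eq:loss}
\ell_{XYA}=q_{XY}-(R_{XYA}\cdot v-c_A),\qquad\text{so that}\quad\sum_AS_{XYA}\ell_{XYA}=0 .
\end{equation}

Consider any stationary population and any rule $V$, with $g=g_V(h)$.
Insert $-c_A=q_{XY}-\ell_{XYA}-R_{XYA}\cdot v$ into Eq.~\eqref{eq:payoff}.
Since $gP_V(h)=g$, the term $R_{XYA}\cdot v$ averages to $g\cdot v$.
Eliminating $v$ by Eq.~\eqref{eq:poisson} gives the exact identity
\begin{equation}\label{eq:identity}
\pi(V)=\pi^*+g\cdot F-\sum_{X,Y,A}g_Xh_YV_{XYA}\ell_{XYA},
\qquad
F_X\equiv\beta_X-\beta^*_X+\sum_Yq_{XY}(h_Y-h^*_Y).
\end{equation}
The feedback $F$ is the same for all players, and it vanishes in the resident population.
Because $\beta_X=\sum_{Y,A}h_YU_{YXA}b_A$, it can be written as
\begin{equation}\label{eq:F}
F_X=\frac{a_X(m)}{h_X}+\sum_YW_{XY}(h_Y-h^*_Y),
\qquad
W_{XY}\equiv q_{XY}+\sum_AS_{YXA}b_A .
\end{equation}

Apply Eq.~\eqref{eq:identity} to $U$, which earns the average payoff $\bar\pi$, and to $S$.
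Near the resident state, subtraction yields
\begin{equation}\label{eq:Phi}
\Phi(m)\equiv\bar\pi-\pi(S)=E(m)-\ell\cdot m,
\qquad
E(m)\equiv\big(h-g_S(h)\big)\cdot F ,
\end{equation}
where $h=h(m)$ and $F$ is given by Eq.~\eqref{eq:F}.
Both factors of $E$ vanish at $m=0$.
By Eqs.~\eqref{eq:hg} and~\eqref{eq:hm}, the linear parts of $h-g_S(h)$ and $h-h^*$ are the vectors $\xi,\eta\in\cH$ that solve
\[
\xi(I-P)=z(m),\qquad -J\eta=z(m).
\]
Hence $E(m)=Q(m)+O(|m|^3)$ with the quadratic form
\begin{equation}\label{eq:Q}
Q(m)=\sum_X\frac{\xi_X\,a_X(m)}{h^*_X}+\sum_{X,Y}\xi_XW_{XY}\eta_Y .
\end{equation}
The first sum measures whether deviators direct benefits to the reputations that they themselves tend to hold.
The second measures how they are affected by the shift they cause in the population's reputations.

\subsection{ESS conditions}\label{sec:ESS}

The deviations that involve no direct loss or gain form the cone
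\[
\cK=\{m\in\cM:\ m_{XYA}=0\text{ whenever }\ell_{XYA}\ne0\}.
\]
We derive the ESS conditions in four steps.

\emph{Step 1: small invasions and small deviations are equivalent.}
A mutant $S'$ with frequency $\eps$ and reputation distribution $h'$ produces
\begin{equation}\label{eq:mutant}
m_{XYA}=\eps h'_Xh_Y(S'_{XYA}-S_{XYA}),\qquad \Phi(m)=\eps\,[\pi(S')-\pi(S)].
\end{equation}
Thus $|m|$ lies between two fixed positive multiples of $\eps|S'-S|$.
Conversely, fix a small $\eps>0$.
Given $m\in\cM$, put $h=h(m)$, $g=g_S(h)$ and
\[
h'=g+\frac{h-g}{\eps},\qquad S'_{XYA}=S_{XYA}+\frac{m_{XYA}}{\eps h'_Xh_Y}.
\]
If $m$ is small enough, $h'$ is a positive distribution and $S'$ is an action rule.
Moreover $h=(1-\eps)g+\eps h'$, and Eqs.~\eqref{eq:hg} and~\eqref{eq:hm} give
\[
h'P_{S'}(h)=g+\frac{(h-g)P_S(h)+z(m)}{\eps}=h'.
\]
So every sufficiently small $m\in\cM$ is produced by a mutant of frequency $\eps$.
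It follows that the resident state is an ESS if and only if $\Phi(m)<0$ for all small nonzero $m\in\cM$.
It is a nondegenerate ESS if and only if $-\Phi(m)$ is at least a positive multiple of $|m|^2$ for these $m$.

\emph{Step 2: losses must be nonnegative.}
Suppose $\ell_{XYA}<0$.
Let $V$ play $A$ in context $(X,Y)$ and agree with $S$ elsewhere.
Then $m=t(V-S)\in\cM$ has $\Phi(m)=-t\ell_{XYA}+O(t^2)>0$ for small $t>0$.
Hence an ESS satisfies $\ell\ge0$.
By Eq.~\eqref{eq:loss}, $\ell\ge0$ implies that every action used by $S$ has zero loss.

\emph{Step 3: only deviations in $\cK$ matter.}
Assume $\ell\ge0$.
On $\cK$ we have $\Phi=E$.
For general $m\in\cM$, the entries with positive loss are nonnegative.
In each context, transfer these entries to one fixed action used by $S$.
The result is a vector $m^0\in\cK$ with $|m-m^0|=O(\ell\cdot m)$.
The gradient of $E$ vanishes at zero, so $|E(m)-E(m^0)|=O(|m|)\,\ell\cdot m$.
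For small $m$, therefore,
\[
\Phi(m)\le E(m^0)-\tfrac12\,\ell\cdot m .
\]
Consequently, $\Phi$ is negative at all small nonzero points of $\cM$ exactly when $E$ is negative at all small nonzero points of $\cK$.
Since $|m|^2=O(|m^0|^2+\ell\cdot m)$, the same equivalence holds for the quadratic bound in Step~1.
By compactness of the unit sphere in $\cK$, that bound holds for $E$ exactly when $Q<0$ on $\cK\setminus\{0\}$.

\emph{Step 4: deviations in $\cK$ must affect reputations.}
If $m\in\cK$ is small and $z(m)=0$, then $h(m)=h^*=g_S(h^*)$ and $E(m)=0$.
At an ESS this forces $m=0$.
Now $\cK$ contains the linear space of deviations that involve only actions used by $S$.
Its dimension is the \emph{number of randomizations},
\[
r(S)=\sum_{X,Y}\big(\#\{A:S_{XYA}>0\}-1\big).
\]
At an ESS, $z$ maps this space injectively into $\cH$, so $r(S)\le n-1$.

These steps prove parts (a), (b) and (d) of our main result.
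Part (c) is proved in Appendix~\ref{app:generic}.

\begin{theorem}\label{thm:general}
Consider $n\ge2$ public reputations, finitely many actions, and an assessment rule with positive entries.
Let $(S,h^*)$ be a resident state, where $S$ may be stochastic.
\begin{enumerate}
\item[(a)] It is an ESS if and only if $\ell\ge0$ and $E(m)<0$ for all sufficiently small nonzero $m\in\cK$.
\item[(b)] It is a nondegenerate ESS if and only if
\begin{equation}\label{eq:main}
\ell_{XYA}\ge0\ \text{ for all }X,Y,A,\qquad\text{and}\qquad Q(m)<0\ \text{ for all }m\in\cK\setminus\{0\}.
\end{equation}
\item[(c)] Fix the payoffs, and suppose that only one action has minimal cost.
Outside a closed set of assessment rules of Lebesgue measure zero, condition~\eqref{eq:main} is necessary and sufficient for an ESS, simultaneously for all resident states.
\item[(d)] Every ESS satisfies $z(m)\ne0$ on $\cK\setminus\{0\}$, and it has at most $n-1$ randomizations.
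\end{enumerate}
\end{theorem}

The bound in (d) is attained for every $n$ (Section~\ref{sec:many}).

\subsection{ESS conditions for binary reputations}\label{sec:binary}

Let the reputations be $G$ and $B$, with any finite set of actions.
We identify a distribution, or a vector in $\cH$, with its $G$-entry.
Thus $h_G=h$, $h_B=1-h$, and $R_{XYA}$ is the probability of being judged good.
The polynomial $f$ has degree at most two and $f(0)>0>f(1)$.
It therefore has a unique zero $h^*\in(0,1)$, and $f'(h^*)<0$.
Subtracting the two equations~\eqref{eq:poisson} gives
\begin{equation}\label{eq:Dv}
\Delta v\equiv v_G-v_B
=\frac{\sum_{Y,A}h^*_Y\big[(S_{YGA}-S_{YBA})b_A-(S_{GYA}-S_{BYA})c_A\big]}{P_{GB}+P_{BG}} .
\end{equation}
For deterministic $S$ this is the $\Delta v$ of~\cite{GHM}.
We need three further numbers,
\[
\kappa=-f'(h^*)>0,\qquad
\nu=R^S_{GG}-R^S_{GB}-R^S_{BG}+R^S_{BB},\qquad
\lambda=W_{GG}-W_{GB}-W_{BG}+W_{BB}.
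\]

Assume $\ell\ge0$.
A \emph{tie} is a quadruple $e=(X,Y,A,A')$ with $A'\ne A$, $S_{XYA}>0$ and $\ell_{XYA'}=0$.
It describes a switch from $A$ to $A'$ that costs a lone mutant nothing.
If $S$ also uses $A'$ in this context, the reverse switch $\bar e$ is a tie too.
With $\sigma_G=1$ and $\sigma_B=-1$, define
\begin{equation}\label{eq:Gamma}
\begin{aligned}
d_e&=R_{XYA'}-R_{XYA}, &\qquad \Gamma_e&=d_e\big(\lambda d_eh^*_Y+\sigma_Y\kappa b_e\big),\\
b_e&=b_{A'}-b_A, & \Gamma'_e&=\sigma_Y(\lambda d_e-\nu b_e).
\end{aligned}
\end{equation}
Let $m^e$ have the entry $1$ at $(X,Y,A')$, the entry $-1$ at $(X,Y,A)$, and zeros elsewhere.
Pairing negative with positive entries in each context shows that $\cK$ consists of the sums $m=\sum_et_em^e$ with $t_e\ge0$.
For such a sum, $z=\sum_et_ed_e$.

First we determine which sets of ties an ESS can have.
By Theorem~\ref{thm:general}(d), every $d_e$ is nonzero.
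If $d_e>0>d_{e'}$, the vector $|d_{e'}|m^e+d_em^{e'}$ has $z=0$ and must vanish.
This forces $e'=\bar e$.
There is then no third tie, because its sign would be opposite to that of $e$ or of $\bar e$.
So either all $d_e$ have the same sign, or the ties are a single pair $e,\bar e$.
In both cases, each $m\in\cK$ can be written using ties of one sign only.

Second we compute $E$ for such an $m\neq0$.
Put $u=h-h^*$.
Equation~\eqref{eq:hm} reads $z=u(\kappa-\nu u)$.
For small $m$, the numbers $u$ and $z$ thus share the sign of the $d_e$ involved.
Using $u=z/(\kappa-\nu u)$ and $h_Y=h^*_Y+\sigma_Yu$ in Eq.~\eqref{eq:F}, we find
\begin{equation}\label{eq:DF}
\Delta F\equiv F_G-F_B
=\lambda u+\sum_et_e\frac{\sigma_Yb_e}{h_Y}
=\sum_et_e\,\frac{\Gamma_e+d_eu\,\Gamma'_e}{d_e\,h_Y(\kappa-\nu u)},
\end{equation}
where $Y$ is the recipient's reputation in $e$.
By Eq.~\eqref{eq:hg}, $h-g_S(h)=z/\theta$, where $\theta>0$ is the sum of the off-diagonal entries of $P_S(h)$.
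Therefore, without approximation,
\begin{equation}\label{eq:Ebinary}
E(m)=\frac{z\,\Delta F}{\theta}
=\sum_e\frac{t_e\,|z|}{\theta\,|d_e|\,h_Y(\kappa-\nu u)}\,\Big(\Gamma_e+|d_eu|\,\Gamma'_e\Big).
\end{equation}
This is negative for small $m$ if every bracket is negative for small $u\neq0$.
Taking $m=tm^e$ shows that the latter is also necessary.
For a pair of reverse ties, $\Gamma_{\bar e}=\Gamma_e$ and $\Gamma'_{\bar e}=-\Gamma'_e$.
Both brackets are then negative for small $u\neq0$ exactly when $\Gamma_e<0$, which also ensures $d_e\ne0$.
Theorem~\ref{thm:general}(a) now gives a complete classification.

\begin{theorem}\label{thm:binary}
Consider two public reputations, finitely many actions, and any assessment rule with positive entries.
An action rule $S$, deterministic or stochastic, is an ESS if and only if the following three conditions hold.
\begin{enumerate}
\item[(i)] All losses $\ell_{XYA}$ are nonnegative.
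\item[(ii)] All ties have $d_e>0$, or all ties have $d_e<0$, or the ties form a single pair $e,\bar e$.
\item[(iii)] Every tie has $\Gamma_e<0$, or else $\Gamma_e=0$ and $\Gamma'_e<0$.
\end{enumerate}
In particular, a stochastic rule is an ESS if and only if it mixes two actions in exactly one context, both have zero loss, every unused action has positive loss, and $\Gamma_e<0$.
\end{theorem}

The classification is unchanged if the barrier $\bar\eps$ in~\eqref{eq:ESSdef} may depend on the mutant, because each failure is witnessed by a single mutant.
If (i) fails, the rule $V$ of Step~2 invades.
If $z(m)=0$ for a small nonzero $m\in\cK$, the rule with entries $S_{XYA}+m_{XYA}/(h^*_Xh^*_Y)$ has reputation $h^*$ and is neutral at every frequency.
Otherwise, if (iii) fails at $e$, the mutant $S+S_{XYA}m^e$ earns at least the resident payoff at all small frequencies, by Eqs.~\eqref{eq:mutant} and~\eqref{eq:Ebinary}.

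\subsection{Stable states when action rules coexist}\label{sec:poly}

We keep two reputations and let all deterministic action rules compete.
In the donation game there are sixteen of them.
Appendix~\ref{app:unique} shows that for every frequency vector $x$, Eq.~\eqref{eq:dyn} has a unique stationary state, which attracts all solutions and depends smoothly on $x$.
With reputations at this state, selection follows the replicator equation~\cite{HS},
\begin{equation}\label{eq:replicator}
\dot x_i=x_i\,[\pi(V^i)-\bar\pi].
\end{equation}
If all rules present use only actions with zero loss, Eq.~\eqref{eq:identity} reduces this to
\begin{equation}\label{eq:face}
\dot x_i=x_i\,(h^i-h)\,\Delta F(x).
\end{equation}
Selection among these rules is governed by the single number $\Delta F$.
Every zero of $\Delta F$ is a rest point, and elsewhere selection favors the highest or the lowest reputation.
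Appendix~\ref{app:replicator} uses this observation to prove the following result.

\begin{theorem}\label{thm:replicator}
Under the assumptions of Theorem~\ref{thm:binary}, a state $x^*$ is asymptotically stable under Eq.~\eqref{eq:replicator} if and only if its mean rule is an ESS.
Each ESS is the mean rule of exactly one state.
An asymptotically stable state consists either of one action rule, or of two rules that differ in exactly one context.
In the second case it is linearly stable.
\end{theorem}

\section{Special cases}\label{sec:special}

We now specialize to the donation game and write $s_{XY}=S_{XYC}$.
We revisit familiar norms (Section~\ref{sec:known}), determine how much cooperation binary ESS can sustain (Section~\ref{sec:best}), and construct norms with many reputations (Section~\ref{sec:many}).

\subsection{Strict, second-order and equalizer norms}\label{sec:known}

Setting $F=0$ in Eq.~\eqref{eq:identity} shows that $S$ is a strict Nash equilibrium exactly when $\ell\ge0$ and $\cK=\{0\}$.
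For two reputations,
\[
\ell_{XYD}-\ell_{XYC}=(R_{XYC}-R_{XYD})\Delta v-c .
\]
Theorem~1 of~\cite{GHM} is therefore the case of Theorem~\ref{thm:binary} without ties.

Next, let the assessment rule ignore the donor's reputation, and let $S$ help exactly the good recipients.
Then $\Delta v=b$ and $\lambda=0$.
Any tie has $d_eb_e=c$, so $\Gamma_e=\sigma_Y\kappa c$.
The norm is an ESS if and only if
\[
(R_{\ast GC}-R_{\ast GD})\,b>c\ge(R_{\ast BC}-R_{\ast BD})\,b .
\]
Indifference about helping good recipients destroys stability, whereas indifference about helping bad recipients does not.

Finally, the equalizers of~\cite{GHM} have a tie in all four contexts.
Here $d_e=\pm c/\Delta v$, according to the direction of the switch.
Condition (ii) would require $S$ to cooperate always or to defect always.
Both give $\Delta v=0$, which excludes ties.
So equalizers are not ESS under definition~\eqref{eq:ESSdef} either.

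\subsection{The most cooperative ESS at a given error rate}\label{sec:best}

Consider two reputations and assessment errors of rate $\mu\in(0,1/2)$, with no other errors.
The available assessment rules are those with all $R_{XYA}\in[\mu,1-\mu]$.
Let $L=\sum_{X,Y}h^*_Xh^*_Y(1-s_{XY})$ be the defection rate, and put
\[
L^*=\frac{\mu c}{(1-2\mu)(b-c)} .
\]
We assume $L^*<\mu(1-\mu)$, that is,
\begin{equation}\label{eq:range}
c<(1-\mu)(1-2\mu)(b-c).
\end{equation}

\emph{A bound for all action rules.}
Suppose $\ell\ge0$.
Label the reputations so that $\Delta v\ge0$, and set $v_B=0$.
If $s_{GB}=0$ or $s_{BG}=0$, then $L\ge h^*(1-h^*)\ge\mu(1-\mu)>L^*$.
Otherwise cooperation has zero loss in context $(G,B)$.
This gives $(1-2\mu)\Delta v\ge c$ and $q_{GB}\le(1-\mu)\Delta v-c$.
Hence both $W_{GB}=q_{GB}+bs_{BG}$ and $W_{GG}=R^S_{GG}\Delta v+(b-c)s_{GG}$ are at most $(1-\mu)\Delta v+b-c$.
Equation~\eqref{eq:poisson} for $X=G$ says that $\pi^*+\Delta v=\sum_Yh^*_YW_{GY}$, so $\pi^*\le b-c-\mu\Delta v$.
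Since $\pi^*=(b-c)(1-L)$, we obtain $L\ge\mu\Delta v/(b-c)\ge L^*$.
Bounds of this type are known from repeated games and online reputation systems~\cite{AMP,Del}.
The question here is whether evolutionarily stable norms can approach the bound.

\emph{A bound for deterministic action rules.}
Suppose in addition that $S$ is deterministic.
As above, $L\ge\mu(1-\mu)$ unless $s_{GB}=s_{BG}=1$.
In that case $\Delta v>0$, and Eq.~\eqref{eq:Dv} becomes
\[
(P_{GB}+P_{BG})\Delta v=(b-c)\big[(1-h^*)(1-s_{BB})-h^*(1-s_{GG})\big].
\]
This forces $s_{BB}=0$, so $L\ge(1-h^*)^2$.
Stationarity gives $h^*(P_{GB}+P_{BG})=P_{BG}\ge h^*R_{BGC}$.
Optimality of cooperation in context $(B,G)$ gives $R_{BGC}\Delta v\ge c$.
The left side of the displayed equation is therefore at least $c$, and $1-h^*\ge c/(b-c)$.

\emph{A stochastic ESS.}
For $0<d<1-2\mu$, consider the norm
\begin{equation}\label{eq:lenient}
\begin{aligned}
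&R_{XYC}=1-\mu &&\text{in all contexts},\\
&R_{XYD}=\mu,\quad s_{XY}=1 &&\text{for }(X,Y)\ne(G,B),\\
&R_{GBD}=1-\mu-d,\quad s_{GB}=1-p,
\end{aligned}
\end{equation}
where
\[
p=\frac{c}{b\,d\,h^*},\qquad h^*=1-\frac{\mu b}{b-c}.
\]
By~\eqref{eq:range},
\[
bh^*-(1-\mu)(b-c)=\frac{c\,[(1-2\mu)(b-c)-\mu c]}{b-c}>0,
\]
and hence $(1-2\mu)bh^*>c$.
So $0<p<1$ for all $d$ close enough to $1-2\mu$, and we take any $d$ with $p<1$.

Here $f(h)=1-\mu-dp\,h(1-h)-h$, which vanishes at the stated $h^*$.
The values $v_G=c/d$ and $v_B=0$ give $q_{XY}=(1-\mu)c/d-c$ in all contexts.
They solve Eq.~\eqref{eq:poisson}, because $\beta^*_G-\beta^*_B=bh^*p=c/d$.
Both actions have zero loss in context $(G,B)$.
Elsewhere defection has the loss $(1-2\mu)c/d-c>0$.
Moreover $\lambda=bp$ and $\kappa=1+dp(1-2h^*)$.
The tie $e=(G,B,D,C)$ thus has
\[
\Gamma_e=d\,\big[bpd(1-h^*)-b-bdp(1-2h^*)\big]=-d(b-c)<0 .
\]
By Theorem~\ref{thm:binary} the norm is an ESS.
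Its defection rate is $L=h^*(1-h^*)p=\mu c/[d(b-c)]$, which tends to $L^*$ as $d\to1-2\mu$.
We have proved the following.

\begin{theorem}\label{thm:best}
Consider the donation game with two reputations and assessment errors of rate $\mu\in(0,1/2)$, and assume~\eqref{eq:range}.
The infimum of the defection rate over all ESS norms is
\[
\frac{\mu c}{(1-2\mu)(b-c)} .
\]
Every ESS with a deterministic action rule, and so every strict equilibrium, has a defection rate of at least $\min\{\mu(1-\mu),\,c^2/(b-c)^2\}$.
\end{theorem}

For fixed $b>2c$, the ratio of the first quantity to the second tends to $c/(b-c)<1$ as $\mu\to0$.
For example, let $b=5$, $c=1$ and $\mu=0.02$.
Every strict equilibrium defects in at least $1.96\%$ of all games, whereas norm~\eqref{eq:lenient} with $d=0.9$ defects in about $0.56\%$.

By Theorem~\ref{thm:replicator}, this norm corresponds to a linearly stable mixture of two deterministic rules.
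One is unconditional cooperation, and the other defects only in context $(G,B)$.
The rest point lies inside an invariant edge of the simplex and persists under small changes of $(R,b,c)$.
Applying Theorem~\ref{thm:replicator} again, we see that stochastic ESS exist on an open set of parameters.

\subsection{Norms with many reputations}\label{sec:many}

The following construction gives explicit examples for any $n$.
Let $h^*$ be uniform and let $b=4nc$.
Choose cooperation probabilities $s_{XY}$, and vectors $\delta_{XY}\in\cH$ with entries of modulus below $1/n$.
Set
\[
R_{XYC}=h^*+(1-s_{XY})\delta_{XY},\qquad R_{XYD}=h^*-s_{XY}\delta_{XY}.
\]
Then $R$ is positive and $R^S_{XY}=h^*$ in every context.
Hence $J=-I$, the pair $(S,h^*)$ is a resident state, and $\xi=\eta=z$.
Up to additive constants, $W_{XY}=bs_{YX}-cs_{XY}$ and $v_X=\frac1n\sum_YW_{XY}$.
Also $\ell_{XYD}-\ell_{XYC}=\delta_{XY}\cdot v-c$.
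Writing $t_{XY}=m_{XYC}$, we obtain
\begin{equation}\label{eq:Quniform}
z=\sum_{X,Y}t_{XY}\delta_{XY},\qquad
Q=nb\sum_{X,Y}t_{XY}z_Y+(b-c)\sum_{X,Y}z_Xs_{XY}z_Y .
\end{equation}
Below, $\one_X$ is the unit vector of reputation $X$, and all unspecified $s_{XY}$ and $\delta_{XY}$ are zero.

First, take the reputations $G,1,\dots,n-1$, with $s_{XG}=1$ for all $X$ and $s_{Gj}=1/2$ for $1\le j<n$.
Then $v_G-v_j=w$, where $w=b-[b+(n-1)c]/(2n)>b/2$.
Choose
\[
\delta_{XG}=\frac{2c}{w}(\one_G-\one_1),\qquad \delta_{Gj}=\frac cw(\one_G-\one_j).
\]
These vectors are admissible because $2c/w<1/n$.
Both actions have zero loss in the contexts $(G,j)$, and the prescribed action is strictly better elsewhere.
On $\cK$, Eq.~\eqref{eq:Quniform} gives
\[
Q=-\frac{nbc}{w}\sum_jt_{Gj}^2-\frac{b-c}{2}\,z_G^2 .
\]
By Theorem~\ref{thm:general}(b), this is an ESS with $n-1$ randomizations.

Second, let $M$ be any symmetric $N\times N$ matrix.
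Take the reputations $G,B,1,\dots,N$, with $s_{XG}=1$ for all $X$.
Then $v=b\one_G$ up to a constant.
Choose
\[
\delta_{XG}=\frac{2c}{b}(\one_G-\one_B),\qquad
\delta_{Gj}=\frac cb(\one_G-\one_B)-\tau\sum_{i=1}^NM_{ij}(\one_i-\one_B),
\]
where $\tau=1/[2n(1+\sum_{i,j}|M_{ij}|)]$.
Again $\ell\ge0$, and both actions have zero loss exactly in the contexts $(G,j)$, $1\le j\le N$.
The cone $\cK$ is the orthant of vectors $t=(t_{Gj})_j\ge0$, on which
\[
Q=-nb\tau\,tMt^{\top}.
\]
So every quadratic form on an orthant occurs, up to a positive factor.

We now use the reduction known from matrix games~\cite{EL,Nisan}.
Let a graph have adjacency matrix $T$ and independence number $\alpha$.
The Motzkin--Straus theorem~\cite{MoS} states that the minimum of $t(I+T)t^\top$ over probability vectors $t$ is $1/\alpha$.
For an integer $k\ge1$, set $M_{ij}=(k-\frac12)(I+T)_{ij}-1$.
The minimum of $tMt^\top$ is then $(k-\frac12)/\alpha-1$.
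If $\alpha<k$, the norm is an ESS by Theorem~\ref{thm:general}(b).
If $\alpha\ge k$, then $Q$ takes a positive value on $\cK$, and the norm is not an ESS by Theorem~\ref{thm:general}(a).
With $c=1$ all data are rational and of polynomial size.
As deciding whether $\alpha\ge k$ is NP-complete, the two constructions prove the following.

\begin{proposition}
For every $n\ge2$, some donation game with $n$ reputations has an ESS with exactly $n-1$ randomizations.
When $n$, $b$ and $c$ are part of the input, deciding whether a resident state with rational data is an ESS is coNP-hard, even for deterministic action rules.
\end{proposition}

\section*{Discussion}

The value of a reputation decides whether a lone individual should deviate.
When that individual is indifferent, stability depends on how the value responds as the deviation spreads.
Including this response extends the theorem of~\cite{GHM} from strict equilibria with two reputations to all ESS at linearly stable reputation distributions, with any finite number of reputations.
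The additional norms occur on open sets of parameters, and they can be more cooperative than every strict equilibrium.
The theorem of~\cite{GHM} is correct for the strict definition used there.
Our examples show that excluding stochastic action rules, as in~\cite{MH,GHM}, does lose generality under Maynard Smith's definition.

Several ingredients have precedents.
Equations~\eqref{eq:poisson} and~\eqref{eq:loss} are the policy evaluation and improvement steps for average-reward decision processes~\cite{Put}.
Related methods describe equilibria of population games with individual states~\cite{AH,Neu}.
Step~1 adapts the local superiority criterion of evolutionary game theory~\cite{HS}.
Condition~\eqref{eq:main} parallels the definiteness and copositivity tests for matrix games~\cite{Haigh,Bomze}, and the bound $n-1$ is a form of competitive exclusion~\cite{Levin}.
Norm~\eqref{eq:lenient} shares with Generous Scoring~\cite{Schmid} the idea of sanctioning no more than necessary, but it leaves donors indifferent in only one context.
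What is specific to the present work is the explicit reputational feedback, Eqs.~\eqref{eq:Q} and~\eqref{eq:Ebinary}, and the classifications that follow from it.

Some limitations remain.
For $n\ge3$ we do not treat oscillating reputations or classify stable mixtures, and for exceptional assessment rules one must use $E$ in place of $Q$.
Theorem~\ref{thm:replicator} concerns stable states and does not exclude cycles or attracting sets of rest points.
Finally, we have assumed one shared assessment rule.
Private opinions and competition between assessment rules lie outside our results.

\appendix

\section{Almost every assessment rule has only nondegenerate ESS}\label{app:generic}

We prove Theorem~\ref{thm:general}(c) using three facts on semialgebraic sets~\cite[Chapter~2]{BCR}.
A set defined by polynomial equations, inequalities and quantifiers is semialgebraic.
Neither projection nor closure increases its dimension.
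A semialgebraic subset of a $k$-dimensional semialgebraic manifold has dimension below $k$ if its relative interior is empty.

Normalize $v\in\cH$.
If $v=0$, then $\ell\ge0$ forces $S$ to use the cheapest action everywhere, and all other actions have positive loss.
In that case $\cK=\{0\}$ and~\eqref{eq:main} holds.
We may therefore assume $v\ne0$.

Let $k$ be the dimension of the space of positive assessment rules.
Fix the set of actions used in each context, and let $r$ be the resulting number of randomizations.
Consider the tuples $(R,S,h^*,v)$ in which $S$ has exactly this support, $h^*$ is a positive distribution, and $v\in\cH\setminus\{0\}$.
They form a manifold of dimension $k+r+2(n-1)$.
Let $\Sigma$ be the subset on which
\begin{enumerate}
\item $h^*P-h^*=0$,
\item $\beta^*_X+\sum_Yh^*_Yq_{XY}-v_X$ is independent of $X$,
\item in each context, $R_{XYA}\cdot v-c_A$ is the same for all actions used by $S$.
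\end{enumerate}
These are $(n-1)+(n-1)+r$ equations, and their derivatives are independent.
To see this, put $\zeta=v/(v\cdot v)$ and add to $R_{XYA}$ the vector
\[
\omega+(\alpha_X+\gamma_{XYA})\zeta,
\qquad\text{where }\omega\in\cH,\quad h^*\cdot\alpha=0,\quad\sum_AS_{XYA}\gamma_{XYA}=0 .
\]
The first expression changes by $\omega$.
The second changes by $\alpha$, up to a constant.
The third changes by $\gamma$, up to a constant in each context.
The derivative is therefore surjective, and $\Sigma$ is a semialgebraic manifold of dimension $k$.

Call a point of $\Sigma$ \emph{borderline} if $J$ is invertible, $\ell\ge0$, $Q\le0$ on $\cK$, and some $m\in\cK$ has $Q(m)=0$ and $z(m)\ne0$.
By Theorem~\ref{thm:general}(a) and (d), an ESS that violates~\eqref{eq:main} is borderline.
The coefficients of $Q$ are rational functions of the tuple, so the borderline points form a semialgebraic set.

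This set has empty interior in $\Sigma$.
Take a borderline point and a corresponding $m$.
Since $z(m)\ne0$, both $\xi$ and $\eta$ are nonzero.
Put $\phi_X=\xi_X/h^*_X$ and $\psi_Y=\eta_Y/h^*_Y$, so that $h^*\cdot\phi=h^*\cdot\psi=0$.
For small $t>0$, replace $R_{XYA}$ by
\[
R_{XYA}+t\,\phi_X\psi_Y\,\zeta .
\]
By the two orthogonality relations and Eq.~\eqref{eq:J}, $P$ and $J$ do not change.
Because the added term is independent of $A$, neither do $\ell$, $\cK$ and $z(m)$.
The new tuple thus lies in $\Sigma$ and has the same $\xi$ and $\eta$.
However, $W_{XY}$ increases by $t\phi_X\psi_Y$, so now
\[
Q(m)=t\Big(\sum_X\frac{\xi_X^2}{h^*_X}\Big)\Big(\sum_Y\frac{\eta_Y^2}{h^*_Y}\Big)>0 .
\]
The new tuple is not borderline.

The borderline set therefore has dimension below $k$, and so does the closure of its projection to the space of assessment rules.
The union of these closures over the finitely many supports is the required closed null set.\qed

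\section{Convergence of binary reputations in mixed populations}\label{app:unique}

Morsky, Plotkin and Ak\c{c}ay studied convergence for several standard norms and three action rules~\cite{MPA}.
The following argument, a variant of Birkhoff's contraction~\cite{Birk}, covers every positive binary assessment rule and every finite mixture of action rules.

Write $y=\logit h=\log[h/(1-h)]$.
For any rule $V$,
\begin{equation}\label{eq:logit}
\logit g_V(h)=\log\big(e^yR^V_{BG}+R^V_{BB}\big)-\log\big(e^y(1-R^V_{GG})+1-R^V_{GB}\big).
\end{equation}
The derivative with respect to $y$ is a difference of two numbers in $(0,1)$, and it tends to zero as $y\to\pm\infty$.
For finitely many rules, its modulus is thus at most some $\rho<1$.
Next, for $h=\sum_ix_ih^i$,
\[
\frac{\partial\logit h}{\partial\logit h^i}=\frac{x_ih^i(1-h^i)}{h(1-h)} .
\]
These numbers are nonnegative, and by concavity their sum is at most one.
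Hence $(\logit h^i)_i\mapsto(\logit g_{V^i}(h))_i$ contracts the maximum norm by the factor $\rho$.
Its unique fixed point is the stationary state.
By the implicit function theorem, this state is smooth in $x$, in the action rules, and in $R$.

Equation~\eqref{eq:dyn} has the form $\dot h^i=\theta_i\,[g_{V^i}(h)-h^i]$, with rates $\theta_i$ bounded away from zero.
All limit points of $h^i$ therefore lie between the lower and upper limits of $g_{V^i}(h)$.
Let $\Lambda$ be the upper limit of the distance to the fixed point, in the above norm.
It is finite because the $g_{V^i}$ stay away from $0$ and $1$.
The contraction gives $\Lambda\le\rho\Lambda$, so $\Lambda=0$.\qed

\section{Stable states of the replicator dynamics}\label{app:replicator}

We prove Theorem~\ref{thm:replicator}.
Let $S$ be the mean rule of $x^*$, and define $\ell$ and $F$ relative to $S$.
By pooling, $F=0$ and $\bar\pi=\pi^*$ at $x^*$.
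Every rule present at $x^*$ uses only actions that $S$ uses.
If $\ell\ge0$, let $\cB$ be the set of deterministic rules that use only actions with zero loss.
The face spanned by $\cB$ is invariant, contains $x^*$, and carries the dynamics~\eqref{eq:face}.
We also use that, by Eq.~\eqref{eq:logit}, $g_V(h)$ increases strictly with each $R^V_{XY}$.

\emph{Dynamics on an edge.}
Let two deterministic rules $V^0,V^1$ differ only in context $(X,Y)$, where they play $A$ and $A'$.
If $V^1$ has frequency $x$ and $V^0$ has frequency $1-x$, the mean rule plays $A'$ there with probability $s=xh^1_X/h_X$.
Conversely, $s$ determines $h$ smoothly, and hence also $h^1=g_{V^1}(h)$ and $x=sh_X/h^1_X$.
The map $x\mapsto s$ fixes $0$ and $1$, so it is an increasing diffeomorphism of $[0,1]$.

Suppose that $\ell\ge0$, that $\cB=\{V^0,V^1\}$, and that $x^*$ is interior to this edge.
The only ties are $e=(X,Y,A,A')$ and $\bar e$.
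On the edge $\dot x=x(1-x)(h^1-h^0)\Delta F$, and $h^1-h^0$ has the sign of $d_e$.
If $d_e=0$, the edge consists of rest points.
Otherwise write $m=tm^e$ with $t=h_Xh_Y(s-s^*)$.
The algebraic identity~\eqref{eq:DF} holds for either sign of $t$.
Near $x^*$, it shows that $\dot x$ is a smooth positive multiple of
\[
(x-x^*)\,(\Gamma_e+d_eu\,\Gamma'_e),
\]
where $d_eu$ has the sign of $x-x^*$.
If $\Gamma_e>0$, the point repels.
If $\Gamma_e=0$, then $\dot x$ does not change sign at $x^*$.
So $x^*$ is asymptotically stable within the edge exactly when $\Gamma_e<0$, and then its eigenvalue along the edge is negative.

\emph{An ESS gives a stable state.}
Suppose $S$ is a deterministic ESS.
The only state with mean rule $S$ is the corresponding vertex.
All other nearby states have a small deviation $m\ne0$, so $\dot x_S=-x_S\Phi(m)>0$ by Step~1 of Section~\ref{sec:ESS}.
Thus $1-x_S$ is a strict Lyapunov function.

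Suppose $S$ is a stochastic ESS.
By Theorem~\ref{thm:binary}, $\cB$ has two elements and $\Gamma_e<0$.
The edge analysis gives exactly one state with mean rule $S$, with a negative eigenvalue along the edge.
The other eigenvalues are the growth rates $\pi(V)-\pi^*$ of the rules $V\notin\cB$.
They are negative by Eq.~\eqref{eq:identity}, so the state is linearly stable.

\emph{A stable state gives an ESS.}
Let $x^*$ be asymptotically stable.
No rule earns more than $\pi^*$ at $x^*$, since its frequency would grow exponentially nearby.
Consider a rule that minimizes the loss in each context.
By Eq.~\eqref{eq:loss} each minimum is at most zero, so by Eq.~\eqref{eq:identity} each must equal zero.
Hence $\ell\ge0$.

If $\cB$ has one element, there are no ties and $S$ is an ESS.
If $\cB$ has two elements, they differ in one context.
If moreover $x^*$ is interior to their edge, then $\Gamma_e<0$ and $S$ is an ESS.

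In every other case, a small punctured neighborhood of $x^*$ in the face is connected.
It contains no rest point, so $\Delta F$ has a constant nonzero sign on it.
After exchanging the labels $G$ and $B$ if necessary, $\Delta F>0$ there.
Let $V\in\cB$ be any rule that, in each context, maximizes $R_{XYA}$ among the actions with zero loss.
Its reputation is at least the population average, so $x_V$ does not decrease in this neighborhood.
Start from the mixture of $x^*$ with a small fraction $t>0$ of $V$.
The orbit stays in the neighborhood and converges to $x^*$, which gives
\[
x^*_V\ge(1-t)x^*_V+t .
\]
Hence $x^*_V=1$.
This holds for every maximizing $V$, so the maximizer is unique and equals $S$.
All ties therefore have $d_e<0$, which is condition (ii) of Theorem~\ref{thm:binary}.

Finally, fix a tie $e$ and add a small fraction of the rule $S+m^e\in\cB$.
The deviation is a small positive multiple of $m^e$, so $z<0$, while $\Delta F>0$.
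Thus $E=z\Delta F/\theta<0$ at arbitrarily small such multiples.
Equation~\eqref{eq:Ebinary} gives condition (iii), and $S$ is an ESS.\qed

\end{document}
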